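# On the Query Complexity of the STEP-GP Method for Communication-Efficient Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The STEP-GP method solves the sharing problem by the Alternating Direction Method of Multipliers (ADMM) and queries an agent only when a Gaussian process (GP) prediction of its reply is too uncertain. This note determines how much communication that saves as the accuracy $\varepsilon$ tends to zero. Suppose that the Moreau envelopes follow the GP model, the local costs on $\mathbb R^p$ are smooth and strongly convex, and the geometric query threshold decays more slowly than the ADMM contracts. For Matérn kernels of smoothness $\nu>2$ and for the squared exponential kernel, each agent is almost surely queried only $O(\log\log(1/\varepsilon))$ times. For $2<\nu\le3$ the count is at most $(1+o(1))\log\log(1/\varepsilon)/\log\tau$, where $\tau^p(\tau-1)=\nu-2$, whatever the number of agents and the convex shared cost. This constant is optimal: for an explicit shared cost, every querying protocol almost surely needs as many queries. Under separate assumptions, doubly logarithmic upper bounds are also proved for nonsmooth costs and for quantized replies.

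## 1. Introduction

In the sharing problem, a coordinator minimizes the sum of a shared cost and $n$ private costs on $\mathbb R^p$. The ADMM solves it by asking every agent for a proximal point at every iteration. The work in [1] replaces some of the replies by estimates of the gradient of the Moreau envelope. STEP-GP [2] obtains these estimates by GP regression, LGP [3] adds adaptive quantization, and [4] studies the choice of the agents to query. The savings have been documented by simulation.

The note [5] of Duarte, Nghiem and Wei establishes geometric convergence in expectation. This bounds the number of queries by $O(\log(1/\varepsilon))$, as for the plain ADMM, and [5] anticipates that all agents will be queried at every iteration once the threshold is small. Analyses of other censored or quantized methods [6, 7] also give $O(\log(1/\varepsilon))$ messages. It has remained open whether learning changes the order of the communication cost, and whether a different coordinator could do better.

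We answer both questions. For an integer $q\ge0$ and $\gamma>0$, let $\tau_q(\gamma)$ be the root $t>1$ of
$$t^q(t-1)=\gamma .$$
The following statements hold almost surely under the GP model, with a Matérn kernel of smoothness $2<\nu\le3$ and smooth, strongly convex local costs.

- With a geometric threshold slower than the ADMM contraction, STEP-GP queries each agent at most $(1+o(1))\log\log(1/\varepsilon)/\log\tau_p(\nu-2)$ times (Theorem 1).
- For an explicit shared cost, no protocol improves this constant. If $p\ge2$ and the gradient of the shared cost has Lipschitz constant below the ADMM penalty, no protocol improves it by more than the factor $p/(p-1)$ (Theorem 4 and Corollary 1).

For smoother kernels, the ratio of our upper and lower bounds tends to one as $p\to\infty$. Theorem 2 gives upper bounds for nonsmooth costs, assuming an error bound, envelopes that are smooth near the solution, a suitable Matérn kernel, and a small initial threshold. Theorem 3 treats smooth, strongly convex costs whose envelopes belong to the function space of the GP model. There a quantized variant uses $O(\log\log(1/\varepsilon))$ replies and close to $p\log_2(1/\varepsilon)$ bits per agent.

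The number $\tau_p(1)$ is the classical order of the multivariate secant method for a smooth nonsingular system with iterates in general position [8, 9]. Our upper bounds need neither general position nor smoothness of the coupled system. Learning the components of a problem separately is the idea of partitioned quasi-Newton methods [10]. The volume argument of Section 4 adapts an idea from the analysis of greedy reduced bases [11].

Limits on the order of convergence are known for scalar equations [12, 13], and we borrow from [12] the use of perturbations that vanish at past queries. The closest average-case result that we know is [14], which gives the order $\log\log(1/\varepsilon)$ for scalar zero finding. Our lower bound is multivariate, concerns values and gradients of convex functions, and identifies the leading constant.

Section 2 collects known results, and Section 3 formulates the problem. Section 4 analyzes STEP-GP, and Section 5 treats arbitrary protocols.

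## 2. Preliminary Results

Throughout, $c$ and $C$ are positive constants whose values may change.

### 2.1. The ADMM for the Sharing Problem

For closed proper convex functions $f_i$ and $h$ on $\mathbb R^p$, the sharing problem is
$$\text{minimize}\quad\sum_{i=1}^n f_i(x_i)+h\Big(\sum_{i=1}^n x_i\Big).\tag{1}$$
Fix a penalty $\rho>0$. The Moreau envelope of $f_i$ is
$$e_i(z)=\min_x\Big\{f_i(x)+\frac\rho2\|x-z\|^2\Big\},$$
and the minimum is attained at $z-\nabla e_i(z)/\rho$.

At iteration $k$ the coordinator holds query points $z^k=(z_i^k)_i$ and an approximation $\beta^k$ of $\nabla e(z^k)=(\nabla e_i(z_i^k))_i$. Eliminating the auxiliary and dual variables puts the ADMM of [5] in Douglas–Rachford form:
$$x^{k+1}=z^k-\beta^k/\rho,\qquad z^{k+1}=\tfrac12z^k+\tfrac12\mathcal R(z^k-2\beta^k/\rho).\tag{2}$$
Here $\mathcal R=2\,\mathbf{prox}-I$ is the nonexpansive reflection associated with $y\mapsto h(\sum_iy_i)/\rho$.

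Let $T$ be the update of $z$ when $\beta$ is exact. The following facts are standard [15]. If $T$ has a fixed point, its iterates converge to one. Each fixed point $z^*$ gives a solution $x^*=z^*-\nabla e(z^*)/\rho$ of (1), and
$$\|Tz-z^*\|^2\le\|z-z^*\|^2-\|z-Tz\|^2.\tag{3}$$
Writing $\epsilon_k=\|\beta^k-\nabla e(z^k)\|/\rho$, nonexpansiveness gives
$$\|z^{k+1}-Tz^k\|\le\epsilon_k,\qquad\|x^{k+1}-x^*\|\le\|z^k-z^*\|+\epsilon_k.\tag{4}$$

Fix $0<\mu<\rho/2$. A $C^2$ function satisfying
$$\mu I\preceq\nabla^2e_i\preceq(\rho-\mu)I\tag{5}$$
is the envelope of a smooth, strongly convex cost. If (5) holds for all $i$, then (2) shows that $T$ is a contraction with factor $1-\mu/\rho$.

### 2.2. Gaussian Process Regression

The GP has a $C^\infty$ mean $\bar e$ and kernel
$$\kappa(z,z')=\chi(z)\chi(z')\kappa_0(z-z').$$
The weight $\chi$ is positive and $C^\infty$. The stationary kernel $\kappa_0$ is either Matérn with smoothness $\nu>2$ or squared exponential, for which we write $\nu=\infty$. We use unit length scale to simplify notation. Define
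$$\gamma_-=\min\{\nu-2,1\},\qquad\gamma_+=\begin{cases}\nu-2,&\nu<\infty,\\3,&\nu=\infty.\end{cases}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and put $\Phi(z)=\nabla_z\kappa(z,\cdot)\in\mathcal H^p$. Regression gives a prediction $\hat g(z)$ of the gradient, with covariance $\Sigma(z)$. We write $\sigma(z)=\sqrt{\operatorname{trace}\Sigma(z)}$ and use four standard facts [16, 17, 18].

- **(G1)** The derivative of $\Phi$, and almost surely the Hessian of a sample path, are locally Hölder with every exponent below $\gamma_-$. If $\nu>m+1$, then $\Phi$ is $C^m$.
- **(G2)** Conditionally on finitely many adaptively chosen values and gradients, the process is Gaussian with the usual regression mean and covariance. Suppose that $\varphi\in\mathcal H$ has norm one and vanishes, with its gradient, at the observed points. Then the conditional process can be written as $e^\circ+\xi\varphi$, where $\xi$ is standard normal and independent of $e^\circ$.
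- **(G3)** For $\nu<\infty$, $\|\varphi\|_{\mathcal H}$ is equivalent to the norm of $\varphi/\chi$ in the Sobolev space $H^{\nu+p/2}(\mathbb R^p)$. For $\nu=\infty$ and a polynomial $P=\sum_JP_Jz^J$, the function $\chi P\exp(-\|z\|^2/2)$ has squared norm $\sum_JJ!\,P_J^2$.
- **(G4)** If $e-\bar e\in\mathcal H$, then $\|\nabla e(z)-\hat g(z)\|\le\|e-\bar e\|_{\mathcal H}\,\sigma(z)$. If the observed gradients have errors $w_l$ and the regression assigns them noise covariances $\delta_l^2I$, the same holds with the factor $(\|e-\bar e\|_{\mathcal H}^2+\sum_l\|w_l\|^2/\delta_l^2)^{1/2}$.

## 3. Problem Formulation

STEP-GP runs (2) and keeps one regression per agent. Let $\sigma_i^k$ be the uncertainty of agent $i$ before the queries of iteration $k$. Given thresholds $\eta_k\downarrow0$, written $\sqrt{\psi^k}$ in [5], the coordinator queries as few agents as possible subject to
$$\sum_{i\text{ not queried}}\sigma_i^k(z_i^k)^2<\eta_k^2.\tag{6}$$
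Among the optimal choices, we take one that queries the agents of largest uncertainty. Every queried agent then satisfies
$$\sigma_i^k(z_i^k)\ge\eta_k/\sqrt n.\tag{7}$$

A queried agent returns $e_i(z_i^k)$ and $\nabla e_i(z_i^k)$, and the gradient is used as $\beta_i^k$. For the other agents, $\beta_i^k$ is the prediction. Our upper bounds also hold if the values $e_i(z_i^k)$ are not sent.

We compare STEP-GP with arbitrary *protocols*. At each step, a protocol queries any subset of the agents at arbitrary points, receives the same kind of replies, and announces an estimate of $x^*$. Its decisions are measurable functions of past replies and of an independent random seed. It knows $h$ and the prior, and its computation is unrestricted.

Let $K(\varepsilon)$ be the first step from which all estimates are within $\varepsilon$ of $x^*$. Let $N_i(\varepsilon)$ be the number of queries to agent $i$ up to and including that step, with $N_i(\varepsilon)=\infty$ if there is no such step.

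The analysis in [5] takes $\Sigma$ to be the true covariance of the prediction error. The next assumption makes that model explicit.

- **Assumption 1**: The functions $e_1,\dots,e_n$ are independent samples of the GP of Section 2.2.

Not every sample is a Moreau envelope. We therefore state conclusions on the event $\mathcal G$ that (5) holds for all $i$. This event has positive probability if, for example, $\bar e(z)=\rho\|z\|^2/4$ and $\chi$ is a Schwartz function. Indeed, $e_i-\bar e$ is then a centered Gaussian element of the separable space $C_0^2(\mathbb R^p)$, so it lies in each ball about zero with positive probability. The weight may equal one on an arbitrarily large ball.

## 4. Query Complexity of the STEP-GP Algorithm

In this section, constants and $o(1)$ terms may depend on the instance.

### 4.1. Preliminaries

The first lemma concerns one agent and an arbitrary convergent sequence of query points.

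**Lemma 1.** *Let $z^k\to z^*$ in $\mathbb R^p$ and $\eta_k\downarrow0$. Suppose that queries occur at iterations $k_1<k_2<\cdots$, and only when $\sigma^k(z^k)\ge c\eta_k$. Let $N$ be the number of queries up to iteration $K$, and let $K\to\infty$.*

*(a) Let $0<\gamma\le\gamma_-$ and $\|z^k-z^*\|\le\eta_k^{1-o(1)}$. Suppose that the regression assigns to a gradient observed at iteration $k$ a noise level $\delta_k=O(\eta_k^{1+\gamma})$, possibly zero. Then*
$$N\le(1+o(1))\frac{\log\log(1/\eta_K)}{\log\tau_p(\gamma)},\qquad\sum_{l\le N}\log\frac1{\eta_{k_l}}\le\Big(\frac1\gamma+p+1+o(1)\Big)\log\frac1{\eta_K}.$$

*(b) Suppose that the replies are exact, $\|z^k-z^*\|=O(\eta_k^\vartheta)$, and $\Phi$ is $C^m$ with $m\vartheta>1$. Then $N=O(\log\log(1/\eta_K))$.*

**Proof:** We may assume that there are infinitely many queries. Put
$$u_l=\log(\eta_0/\eta_{k_l}),\qquad S_N=u_1+\dots+u_N.$$
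The $u_l$ are nonnegative, nondecreasing and unbounded, so $S_N/N\to\infty$.

With $(b_l)$ an orthonormal basis of $\ell^2$, define
$$v_l=\big(\Phi(z^{k_l}),\sqrt p\,\delta_{k_l}b_l\big)\in\mathcal H^p\oplus\ell^2.$$
Regard the query points as fixed. Predicting the centered gradient at $z^{k_l}$ by a combination of the earlier centered gradient replies, with scalar weights $c_j$, has mean square error at most $\|v_l-\sum_{j<l}c_jv_j\|^2$ under the regression model. Regression is the best linear predictor. Hence $v_l$ is at distance at least $c\eta_{k_l}$ from the span of its predecessors, and
$$\|v_1\wedge\dots\wedge v_N\|\ge c^N\exp(-S_N).\tag{8}$$

For (a), fix $\vartheta\in(0,1)$. By (G1) and Taylor expansion at $z^*$, each $v_l$ is the sum of three vectors:

- the fixed vector $(\Phi(z^*),0)$;
- a vector of norm at most $C\exp(-\vartheta u_l)$ in a fixed space of dimension at most $p$;
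- a remainder of norm at most $C\exp(-\vartheta(1+\gamma)u_l)$.

Expand the exterior product into $3^N$ terms. A nonzero term has at most one factor of the first kind and at most $p$ of the second kind. Since the $u_l$ are nondecreasing, Hadamard's inequality gives
$$\|v_1\wedge\dots\wedge v_N\|\le C^N\exp\big(-\vartheta(S_{N-1}+\gamma S_{N-p-1})\big).$$
Compare this with (8) and use $N=o(S_N)$. For all large $N$,
$$S_N\ge\vartheta^2(S_{N-1}+\gamma S_{N-p-1}).\tag{9}$$

Given $1<t<\tau_p(\gamma)$, choose $\vartheta$ so that $t^{p+1}\le\vartheta^2(t^p+\gamma)$. Induction in (9) gives $S_N\ge ct^N$. The first claim follows because $S_N\le N\log(\eta_0/\eta_K)$.

For the second claim, insert $S_{N-1}=S_N-u_N$ and $S_{N-p-1}\ge S_N-(p+1)u_N$ in (9). This gives
$$\big(\vartheta^2(1+\gamma)-1\big)S_N\le\big(1+\gamma(p+1)\big)u_N,$$
and $\vartheta$ can be taken arbitrarily close to one.

For (b), the Taylor polynomial of $\Phi$ of degree $m-1$ takes values in a space of dimension at most $d=\binom{p+m-1}{p}$. The remainder is $O(\exp(-m\vartheta u_l))$. The same expansion gives $S_N\ge m\vartheta S_{N-d}-CN$. Thus $S_N$ grows geometrically, and we conclude as before. □

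### 4.2. Upper Bound on the Number of Queries under the GP Model

**Theorem 1.** *Let Assumption 1 hold, and let $h$ be any closed proper convex function. Run STEP-GP with $\eta_k=\eta_0\alpha^k$, where $1-\mu/\rho<\alpha<1$. Almost surely on $\mathcal G$, we have $\|x^k-x^*\|=O(\alpha^k\sqrt{\log k})$, and each agent is queried at most $(1+o(1))\log K/\log\tau_p(\gamma_-)$ times in the first $K$ iterations. In particular,*
$$\limsup_{\varepsilon\to0}\frac{N_i(\varepsilon)}{\log\log(1/\varepsilon)}\le\frac1{\log\tau_p(\gamma_-)}\qquad\text{for every }i.\tag{10}$$

**Proof:** By (G2) and (6), conditionally on the past, $\beta^k-\nabla e(z^k)$ is a centered Gaussian vector whose covariance has trace below $\eta_k^2$. Diagonalizing the covariance and applying Jensen's inequality gives
$$\mathbb E\exp\big(\rho^2\epsilon_k^2/(4\eta_k^2)\big)\le\sqrt2.$$
Hence $\mathbb P(\rho^2\epsilon_k^2>8\eta_k^2\log k)\le\sqrt2\,k^{-2}$. By the Borel–Cantelli lemma, $\epsilon_k=O(\eta_k\sqrt{\log k})$ almost surely.

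On $\mathcal G$, the map $T$ contracts with a factor smaller than $\alpha$. By (4), both $\|z^k-z^*\|$ and $\|x^k-x^*\|$ are $O(\eta_k\sqrt{\log k})$. By (7), Lemma 1(a) applies to each agent with $\gamma=\gamma_-$. Finally, $K(\varepsilon)=O(\log(1/\varepsilon))$. □

### 4.3. Nonsmooth and Degenerate Costs

The next result does not use Assumption 1 or (5).

**Theorem 2.** *Let the costs be closed proper convex, and let the kernel be Matérn with $\nu>2$. Suppose that the exact ADMM started at $z^0$ converges to $z^\circ$ and that each $e_i$ is $C^\infty$ near $z_i^\circ$. Suppose also that, for some $\theta\in(0,1]$ and $C_0\ge1$,*
$$\operatorname{dist}(z,\operatorname{Fix}T)\le C_0\|z-Tz\|^\theta\qquad\text{near }z^\circ.\tag{11}$$
*In each case below, for all sufficiently small $\eta_0$, STEP-GP started at $z^0$ converges to a solution $x^*$ and satisfies the stated bound.*

*(a) If $\theta=1$ and $\eta_k=\eta_0\alpha^k$ with $(1-C_0^{-2})^{1/2}<\alpha<1$, then (10) holds.*

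*(b) If $\nu>2+4/\theta$ and $\eta_k=\eta_0(k+1)^{-2}$, then $N_i(\varepsilon)=O(\log\log(1/\varepsilon))$ for every $i$.*

Condition (11) holds with $\theta=1$ when all costs are piecewise linear-quadratic [19]. It holds with some $\theta$ when they are semialgebraic, by the Łojasiewicz inequality. Thus (b) allows the ADMM itself to converge sublinearly.

**Proof:** Choose $r>0$ such that (11) and the smoothness assumption hold within distance $4r$ of $z^\circ$. Choose $k_0$ such that the exact iterate at time $k_0$ is within $r$ of $z^\circ$.

There is $\tilde e_i\in\bar e+C_c^\infty$ that equals $e_i$ within distance $3r$ of $z_i^\circ$ and has the same value and gradient as $e_i$ at the exact query points before time $k_0$. It does not depend on $\eta_0$, and $\tilde e_i-\bar e\in\mathcal H$ by (G3).

At a point already queried, the prediction is exact. At a new point the uncertainty is positive, because $\mathcal H$ contains all smooth bump functions. If $\eta_0$ is below the finitely many positive uncertainties encountered before time $k_0$, then STEP-GP reproduces the exact iterates up to that time.

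Afterwards, while the iterates stay within $3r$ of $z^\circ$, all data agree with the $\tilde e_i$. By (G4) and (6), $\epsilon_k\le C\eta_k$ with $C$ independent of $\eta_0$. For small $\eta_0$, induction using (3) and (4) gives
$$\|z^k-z^\circ\|\le r+C\sum_j\eta_j\le2r\qquad(k\ge k_0).$$

Put $d_j=\operatorname{dist}(z^j,\operatorname{Fix}T)$. For $j\ge k_0$, all later iterates are within $d_j+C\sum_{l\ge j}\eta_l$ of the fixed point nearest to $z^j$. Therefore, if $\liminf d_j=0$, they converge to a fixed point $z^*$ and
$$\|z^k-z^*\|\le2d_j+C\sum_{l\ge j}\eta_l\qquad(k\ge j).\tag{12}$$

In case (a), (3) and (11) give $d_{k+1}\le(1-C_0^{-2})^{1/2}d_k+C\eta_k$. Thus $d_k=O(\eta_k)$, and (12) allows us to apply Lemma 1(a).

In case (b), (3) and (4) give $\sum_k\|z^k-Tz^k\|^2<\infty$. By (11), some $j\in[k/2,k]$ has $d_j=O(k^{-\theta/2})$. By (12), $\|z^k-z^*\|=O(\eta_k^{\theta/4})$. Lemma 1(b) applies with $m=\lfloor4/\theta\rfloor+1$.

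In both cases, (4) gives $\log(1/\eta_{K(\varepsilon)})=O(\log(1/\varepsilon))$, which completes the proof. □

### 4.4. Quantized Replies

LGP as analyzed in [5] requests the fewest bits that meet the current threshold. We consider a variant that keeps rule (6) and requests more precision than is currently needed.

Fix $0<\gamma\le\gamma_-$ and put $\delta_k=\eta_k^{1+\gamma}$. The coordinator sends its prediction with each query. The agent returns only the integer vector nearest to $(\nabla e_i(z_i^k)-\hat g_i^k(z_i^k))/\delta_k$. It uses a prefix code in which an integer $j$ takes $(1+o(1))\log_2|j|$ bits as $|j|\to\infty$. The decoded gradient is used as $\beta_i^k$ and enters the regression with noise covariance $\delta_k^2I$.

**Theorem 3.** *Suppose that every $e_i$ satisfies (5) and $e_i-\bar e\in\mathcal H$. Let $h$ be closed proper convex, and let $\eta_k=\eta_0\alpha^k$ with $1-\mu/\rho<\alpha<1$. To reach accuracy $\varepsilon$ with the quantized variant, each agent sends at most*
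$$(1+o(1))\frac{\log\log(1/\varepsilon)}{\log\tau_p(\gamma)}\ \text{ replies},\qquad\big(1+\gamma(p+1)+o(1)\big)\,p\log_2\frac1\varepsilon\ \text{ bits in total}.$$

**Proof:** Each rounding error has norm at most $\sqrt p\,\delta_k$. By (G4), a prediction at iteration $k$ has error at most $C\sqrt{k+1}\,\sigma_i^k$. Thus $\epsilon_k=O(\sqrt k\,\eta_k)$, and (4) gives the same bound on $\|z^k-z^*\|$ and $\|x^k-x^*\|$. Consequently,
$$\log(1/\eta_{K(\varepsilon)})\le(1+o(1))\log(1/\varepsilon).$$
The first bound of Lemma 1(a) gives the number of replies.

After iteration $k-1$, the uncertainty at $z_i^{k-1}$ is $O(\eta_k)$, whether or not agent $i$ was queried. For fixed data, $\sigma(z)$ is a distance from $\Phi(z)$ to a subspace, so it is locally Lipschitz uniformly in the data. Hence $\sigma_i^k(z_i^k)\le\eta_k^{1-o(1)}$.

The integers sent at iteration $k$ therefore have magnitude at most $\eta_k^{-\gamma-o(1)}$. That reply has at most $(\gamma+o(1))p\log_2(1/\eta_k)$ bits. Summing with the second bound of Lemma 1(a) proves the claim. □

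The choice $\gamma=\gamma_-$ keeps the constant in (10). A small $\gamma$ brings the bit count close to $p\log_2(1/\varepsilon)$, the leading cost of writing down one local decision to accuracy $\varepsilon$.

## 5. Query Complexity of Arbitrary Protocols

In this section, Assumption 1 holds and $h$ is convex with an $L$-Lipschitz gradient, where $L<\rho$. Some restriction of this kind is necessary: if $n=1$ and $h=\rho\|\cdot\|^2/2$, a single query at zero solves (1).

### 5.1. Preliminaries

On $\mathcal G$, with $y=\sum_jx_j^*$, the optimality conditions are
$$\nabla e_j(z_j^*)=-u\quad(1\le j\le n),\qquad y=\sum_j(z_j^*+u/\rho),\qquad u=\nabla h(y).\tag{13}$$
In particular, $z_i^*=x_i^*-\nabla h(\sum_jx_j^*)/\rho$ is a known Lipschitz function of $x^*$.

**Lemma 2.** *Fix an agent $i$ and envelopes satisfying (5) for the other agents. There is a monotone map $V$, with Lipschitz constant at most $L/(1-L/\rho)$, such that for every $e_i$ satisfying (5),*
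$$u=V(z_i^*),\qquad\nabla e_i(z_i^*)+V(z_i^*)=0.$$

**Proof:** Let $H(x)$ be the minimum of $\sum_{j\ne i}f_j(x_j)+h(x+\sum_{j\ne i}x_j)$ over the other decisions. This infimal convolution is convex, has an $L$-Lipschitz gradient, and satisfies $\nabla H(x_i^*)=u$.

The map $x\mapsto x-\nabla H(x)/\rho$ has an inverse $X$ with Lipschitz constant $(1-L/\rho)^{-1}$. Set $V=\nabla H\circ X$. For differences between two points, cocoercivity of $\nabla H$ and $L<\rho$ give
$$\langle\Delta V,\Delta z\rangle=\langle\Delta V,\Delta x\rangle-\|\Delta V\|^2/\rho\ge0.$$
The identities follow from (13). □

We now construct the shared cost used for the sharp bound. Choose a set $\Omega$ of $3p$ vectors in $\mathbb R^p$ whose coordinates are algebraically independent over $\mathbb Q$. Put
$$\Psi(y)=\sum_{\omega\in\Omega}\cos\langle\omega,y\rangle,\qquad a_k=\exp(-k),\qquad\lambda_k=\exp(-k^2),$$
and define
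$$h_*(y)=\frac\rho4\|y\|^2+c_0\sum_{k\ge1}a_k\lambda_k^2\,\Psi(y/\lambda_k).\tag{14}$$
Take $c_0>0$ so small that $h_*$ and all its partial sums have Hessians between $0$ and $\rho I/2$. Then $h_*$ is an admissible $C^2$ shared cost. Its oscillations prevent the set of possible solutions from being too flat.

**Lemma 3.** *Let $v$ and $v'$ range over a compact subset of $\mathbb R^p\setminus\{0\}$. There are $c,C>0$ such that, for every $y_0\in\mathbb R^p$, every affine function $A$ and every $0<\delta<1$, the set*
$$\{s\in[-1,1]:\ |\langle v',\nabla\Psi(y_0+sv)\rangle-A(s)|\le\delta\}$$
*has Lebesgue measure at most $C\delta^c$.*

**Proof:** Allow arbitrary phases $\phi_\omega$ and consider
$$G(s)=-\sum_\omega\langle v',\omega\rangle\sin(\langle\omega,v\rangle s+\phi_\omega).$$
By algebraic independence, any $p$ integer combinations of $\Omega$ with independent coefficient vectors form a basis of $\mathbb R^p$.

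Call $\omega$ exceptional if $|\langle\omega,v\rangle|$ is zero or is shared with another member of $\Omega$. If there are $b$ exceptional vectors, they give at least $b/2$ combinations of the form $\omega$ or $\omega\pm\omega'$ that have independent coefficient vectors and are orthogonal to $v$. Hence $b\le2p-2$. At most $p-1$ members of $\Omega$ are orthogonal to $v'$. Some term of $G$ therefore has a nonzero amplitude and a nonzero frequency that no other term shares. Thus $G''\not\equiv0$.

By analyticity and compactness, there is an integer $d$ such that $\max_{2\le j\le d}|G^{(j)}(s)|\ge c$, uniformly in $s\in[-1,1]$ and in all parameters. Split $[-1,1]$ into a bounded number of intervals, on each of which one such derivative has magnitude at least $c/2$. Subtracting $A$ does not change that derivative. It remains to apply the sublevel estimate: if $|F^{(j)}|\ge c$ on an interval, then $\{|F|\le\delta\}$ has measure at most $C_j(\delta/c)^{1/j}$ there [20]. □

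### 5.2. Lower Bound on the Distance to a Predicted Hyperplane

Fix a protocol and an agent $i$, and abbreviate $e=e_i$ and $z^*=z_i^*$. Let $z_1,z_2,\dots$ be the queries to this agent, padded with queries at zero if there are finitely many. Let $\mathcal F_N$ be generated by the seed, the entire envelopes of the other agents, and the first $N$ replies of agent $i$. Then $z_{N+1}$ is $\mathcal F_N$-measurable.

We treat two cases:

- **Case I**: $q=p-1$, with any admissible $h$ and any kernel of Section 2.2.
- **Case II**: $q=p$, with $h=h_*$ and a Matérn kernel.

Fix $t>\tau_q(\gamma_+)$. For a large number $\Lambda$, put $r_l=\exp(-\Lambda t^l)$ for all integers $l$.

Let $\mathcal G_M$ be the part of $\mathcal G$ on which, for every $j$, we have $\|z_j^*\|\le M$ and $\nabla^2e_j$ is $(\gamma_-/2)$-Hölder with constant $M$ on the unit ball about $z_j^*$. By (G1), these events increase to $\mathcal G$ up to a null set. Constants below may depend on the model, $M$ and $t$, but not on the protocol, $N$ or $\Lambda$.

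For $l\ge1$, choose measurably a hyperplane $\Pi_l$ through $z_{l-p+1},\dots,z_l$, ignoring nonpositive indices. Let $\Pi_0$ be a fixed hyperplane at distance $M+2$ from the origin. Write $\ell_l$ for a signed distance to $\Pi_l$, and define
$$E_N=\mathcal G_M\cap\{|\ell_l(z^*)|\ge r_l\text{ for }0\le l\le N\}.$$
Thus $E_0=\mathcal G_M$.

**Lemma 4.** *For all sufficiently large $\Lambda$, every $N\ge0$, and every $\mathcal F_N$-measurable hyperplane $\Pi$ containing $z_{N-p+2},\dots,z_N$,*
$$\mathbb P\big(E_N\cap\{\operatorname{dist}(z^*,\Pi)<r_{N+1}\}\big)\le\exp\big(-c\sqrt{\Lambda t^N}\big).\tag{15}$$

**Proof:** Condition on $\mathcal F_N$, and let $\ell$ be a signed distance to $\Pi$. We will cover the event in (15) by at most $C(N+1)\Lambda t^N$ subevents. To each we attach an $\mathcal F_N$-measurable function $\varphi\in\mathcal H$ of norm one. It vanishes with its gradient at $z_1,\dots,z_N$, and on the subevent it satisfies
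$$\|\nabla\varphi(z^*)\|\ge r_{N+1}^{1-c_1}\tag{16}$$
for a fixed $c_1>0$.

By (G2), $e=e^\circ+\xi\varphi$. Fix $e^\circ$, let $\Xi$ be the set of $\xi$ for which the subevent occurs, and write $z(\xi)$ for the corresponding $z^*$. It suffices to bound the Gaussian measure of $\Xi$ by $C\exp(-c\sqrt{\Lambda t^N})$, since the number of subevents is absorbed by decreasing $c$.

*Step 1: the functions $\varphi$ for Matérn kernels.* Let $Z=\{z_l:1\le l\le N-q\}$ and $d=\min\{1,\operatorname{dist}(z^*,Z)\}$. On $E_N$ we have $d\ge r_{N-q}$, because $z_l\in\Pi_l$.

Choose a power of two $R\in(d/4,d/2]$ and a point $o$ of the lattice $(R/(2\sqrt p))\mathbb Z^p$ with $\|o-z^*\|\le R/4$. The closed ball $B(o,R)$ misses $Z$. Also $\|o\|\le M+1$, and either $R=1/2$ or $\operatorname{dist}(o,Z)\le5R$.

These last conditions, together with $r_{N-q}/4\le R\le1/2$, define an $\mathcal F_N$-measurable family of at most $C(N+1)\Lambda t^N$ balls that miss $Z$. To each ball corresponds the subevent on which $z^*\in B(o,R/4)$. For large $\Lambda$ this subevent is empty unless $\Pi$ meets the ball, so we assume that it does.

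If $\Pi_N$ meets the ball, put $\ell'=\ell_N$. Otherwise the ball contains none of $z_1,\dots,z_N$, and we let $\ell'$ be a signed distance to a hyperplane tangent to it. In both situations, $|\ell'(z^*)|\ge r_N/8$ on the subevent.

Let $\zeta$ be a fixed smooth function supported in the open unit ball and equal to one on the ball of radius $1/2$. Define $\varphi$ by normalizing
$$\ell(z)\,\ell'(z)\,\zeta\Big(\frac{z-o}R\Big)\quad\text{in Case I},\qquad\ell'(z)^2\,\zeta\Big(\frac{z-o}R\Big)\quad\text{in Case II}.$$
Both functions vanish with their gradients at all $N$ queries. By (G3) and scaling, their norms are at most $CR^{2-\nu}$. On the subevent $|\ell(z^*)|<r_{N+1}$, which is much smaller than $r_N$. Hence
$$\|\nabla\varphi(z^*)\|\ge c\,r_N\,r_{N-q}^{\gamma_+}.$$
Since $1+\gamma_+t^{-q}<t$, this gives (16) for large $\Lambda$.

*Step 2: the function $\varphi$ for the squared exponential kernel.* Only Case I occurs, and one subevent suffices. Define $\varphi$ by normalizing
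$$\chi(z)\exp(-\|z\|^2/2)\ \ell(z)\,\ell_N(z)\prod_{j\ge0:\ N-q-jp\ge1}\ell_{N-q-jp}(z)^2.$$
At least two affine factors vanish at each query. By (G3), the norm of this function is at most $(C(N+1))^{N+1}$ times the product of $1+|A(0)|$ over its affine factors $A$.

On the event, $|\ell(0)|\le M+1$ and $|\ell_l(z^*)|/(1+|\ell_l(0)|)\ge cr_l$. Also $t^p>t^q(t-1)>3$, so $2\sum_{j\ge0}t^{-jp}<3$. Writing $\varphi=\ell\,\varphi_1$, we obtain
$$|\varphi_1(z^*)|\ge(C(N+1))^{-N-1}r_N\,r_{N-q}^3,\qquad\frac{\|\nabla\varphi_1(z^*)\|}{|\varphi_1(z^*)|}\le\frac{C(N+1)}{r_N}.$$
Now $\nabla\varphi=\varphi_1\nabla\ell+\ell\nabla\varphi_1$ and $(N+1)\log(N+2)=O(t^N)$. Thus (16) again holds for large $\Lambda$.

*Step 3: the measure of $\Xi$ in Case I.* In both constructions, the angle between $\nabla\varphi(z^*)$ and the normal line of $\Pi$ is $O((N+1)r_{N+1}/r_N)$. This is uniformly small for large $\Lambda$.

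Take distinct $\xi,\xi'\in\Xi$, and put $z=z(\xi)$ and $z'=z(\xi')$. By Lemma 2, the map $F=\nabla e^\circ+\xi\nabla\varphi+V$ is strongly monotone and Lipschitz, with
$$F(z)=0,\qquad F(z')=(\xi-\xi')\nabla\varphi(z').$$
It follows that
$$\langle F(z'),z'-z\rangle\ge c\|F(z')\|\,\|z'-z\|,\qquad\|z'-z\|\ge c\|F(z')\|.$$
Since $F(z')$ is almost normal to $\Pi$,
$$2r_{N+1}\ge|\ell(z')-\ell(z)|\ge c\|z'-z\|\ge c\,|\xi-\xi'|\,r_{N+1}^{1-c_1}.$$
So $\Xi$ has diameter at most $Cr_{N+1}^{c_1}$, which is sufficient.

*Step 4: the measure of $\Xi$ in Case II.* Let $k$ be the largest integer with $\lambda_{k+1}\ge r_{N+1}$, and write $a=a_k$ and $\lambda=\lambda_k$. Then $k=\sqrt{\Lambda t^{N+1}}+O(1)$. For large $\Lambda$,
$$r_{N+1}\le a^2\lambda,\qquad\lambda\le a^2r_N,\qquad\lambda\le r_{N+1}^{1-c_1}.\tag{17}$$

Fix $\xi_0\in\Xi$, and write $\nabla\varphi(z(\xi_0))=gw$ with $g>0$ and $\|w\|=1$. Let $I_0$ be the interval of points $\xi=\xi_0+s\lambda/g$ with $|s|<1$. By (16) and (17), its length is at most two. We claim that
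$$|\Xi\cap I_0|\le Ca^c|I_0|.\tag{18}$$

For $\xi\in\Xi\cap I_0$, let $\Delta$ denote the change in the solution of (13) from $\xi_0$ to $\xi$. Strong monotonicity gives $\Delta z_i=O(\lambda)$. Lemma 2 and (13) then give $\Delta u,\Delta z_j,\Delta y=O(\lambda)$.

On $B(o,R/4)$, the gradient of $\varphi$ is a fixed multiple of $\ell'\nabla\ell'$. Its relative change is therefore $O(\lambda/r_N)=O(a^2)$.

Let $A_j$ be the Hessian of the $j$th envelope at the solution for $\xi_0$, and let $y_0$ be the corresponding value of $y$. Let $D$ be the Hessian at $y_0$ of the partial sum of (14) that precedes term $k$. Linearizing (13) gives
$$A_j\Delta z_j+\Delta u=-\mathbf 1_{j=i}\,\lambda sw+O(a^2\lambda),\qquad\Delta u=D\Delta y+\Gamma+O(a^2\lambda),$$
where
$$\Gamma=c_0a\lambda\big[\nabla\Psi((y_0+\Delta y)/\lambda)-\nabla\Psi(y_0/\lambda)\big].$$
Indeed, the envelopes contribute errors $O(\lambda^{1+\gamma_-/2})$. The earlier terms of (14) contribute $O(\lambda^2/\lambda_{k-1})$, and the later terms contribute $O(\lambda_{k+1})$. All three are $O(a^2\lambda)$.

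Put $W=\sum_j(A_j^{-1}-I/\rho)$. By (5), $W$ is bounded and uniformly positive definite. Since $D\succeq0$, the matrices $I+WD$ and $I+DW$ have bounded inverses. The middle equation of (13) gives
$$\Delta y=-W\Delta u-\lambda sA_i^{-1}w+O(a^2\lambda).$$
Solving these linear equations yields
$$\Delta y=\lambda sv+O(a\lambda),\qquad v=-(I+WD)^{-1}A_i^{-1}w,$$
$$\Delta z_i=(\text{a linear function of }s)-A_i^{-1}(I+DW)^{-1}\Gamma+O(a^2\lambda).$$

Put $v'=(I+WD)^{-1}A_i^{-1}\nabla\ell$. The norms of $v$ and $v'$ are bounded above and away from zero, and
$$\ell(z(\xi))=(\text{an affine function of }s)-c_0a\lambda\,\langle v',\nabla\Psi(y_0/\lambda+sv)\rangle+O(a^2\lambda).$$
The left side has magnitude below $r_{N+1}\le a^2\lambda$. Dividing by $c_0a\lambda$ and applying Lemma 3 with $\delta=Ca$ proves (18).

Every compact subset of $\Xi$ has a finite cover by such intervals in which no point is covered more than twice. Hence $\Xi$ has Lebesgue measure at most $Ca^c$ in every unit interval. Its Gaussian measure is therefore at most $Ca^c\le C\exp(-c\sqrt{\Lambda t^N})$. □

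### 5.3. Lower Bound on the Number of Queries and Optimality of STEP-GP

**Theorem 4.** *Let Assumption 1 hold, and let $h$ be convex with an $L$-Lipschitz gradient, $L<\rho$. For every protocol, almost surely on $\mathcal G$, every agent satisfies*
$$\liminf_{\varepsilon\to0}\frac{N_i(\varepsilon)}{\log\log(1/\varepsilon)}\ge\frac1{\log\tau_{p-1}(\gamma_+)}.$$
*If the kernel is Matérn and $h=h_*$, the right side can be replaced by $1/\log\tau_p(\nu-2)$.*

**Proof:** Let $\hat x_N$ be the last estimate announced before query $N+1$ to agent $i$. If the protocol never makes that query, use the coordinatewise upper limit of its estimates. Use zero where these prescriptions give no finite vector.

The vector $\hat x_N$ is $\mathcal F_N$-measurable. If $N_i(\varepsilon)=N$, then $\|\hat x_N-x^*\|\le C\varepsilon$. Applying the Lipschitz function described after (13) gives an $\mathcal F_N$-measurable point $\hat z_N$, which in that case is within $C\varepsilon$ of $z^*$.

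For each $N$, apply Lemma 4 to $\Pi_{N+1}$ and to a hyperplane through $z_{N-p+2},\dots,z_N,\hat z_N$. Summing over $N$ gives
$$\mathbb P\big(\mathcal G_M\cap\{\|\hat z_N-z^*\|<r_{N+1}\text{ for some }N\}\big)\le2\sum_{N\ge0}\exp\big(-c\sqrt{\Lambda t^N}\big).\tag{19}$$
The right side tends to zero as $\Lambda\to\infty$. Hence, almost surely on $\mathcal G$, there is a finite $\Lambda$ such that $\|\hat z_N-z^*\|\ge\exp(-\Lambda t^{N+1})$ for all $N$. It follows that
$$N_i(\varepsilon)\ge\frac{\log\log(1/\varepsilon)}{\log t}-O(1).$$
Finally, let $t$ decrease to $\tau_q(\gamma_+)$ along a sequence. □

**Corollary 1.** *Under the assumptions of Theorem 1, the following statements hold for every agent, almost surely on $\mathcal G$.*

*(a) If $2<\nu\le3$ and $h=h_*$, then STEP-GP satisfies*
$$\lim_{\varepsilon\to0}\frac{N_i(\varepsilon)}{\log\log(1/\varepsilon)}=\frac1{\log\tau_p(\nu-2)},$$
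*and the lower limit for any given protocol is at least this large.*

*(b) Let $h$ have an $L$-Lipschitz gradient with $L<\rho$. The upper limit of the ratio between the query count of STEP-GP and that of any given protocol is at most $\log\tau_{p-1}(\gamma_+)/\log\tau_p(\gamma_-)$. This number is at most $p/(p-1)$ when $2<\nu\le3$ and $p\ge2$. For every fixed $\nu\in(2,\infty]$, it tends to one as $p\to\infty$.*

**Proof:** Combine Theorems 1 and 4, noting that $\gamma_-=\gamma_+=\nu-2$ for $\nu\le3$. For a common $\gamma$ we have $\tau_{p-1}>\tau_p$, so
$$\tau_{p-1}^{\,p-1}=\frac\gamma{\tau_{p-1}-1}<\frac\gamma{\tau_p-1}=\tau_p^{\,p}.$$
Taking logarithms gives the factor $p/(p-1)$. For fixed $\gamma$, the defining equation gives $\log\tau_p(\gamma)\sim(\log p)/p$, which proves the last claim. □

### 5.4. Remark on the Scope of the Bounds

For the Matérn kernel with $\nu=5/2$ and $p=5$, we have $\tau_5(1/2)\approx1.20$. In the setting of Theorem 1, each doubling of the number of correct digits costs asymptotically at most about $3.8$ queries per agent.

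For $n=1$ and $h=0$, the task is to minimize the strongly convex function $e_1$ from its values and gradients. Theorem 4 therefore also limits every quasi-Newton method in this model. The best order of convergence per evaluation lies between $\tau_p(\gamma_-)$ and $\tau_{p-1}(\gamma_+)$.

All counts are asymptotic in $\varepsilon$, and their lower-order terms depend on the instance, including $n$ and the conditioning. The kernel is fixed in advance, the coordinator uses exact arithmetic, and Theorem 3 counts only the bits sent by the agents. We have not determined the exact optimal constant for $\nu>3$, or for particular shared costs other than $h_*$.

## 6. Conclusion

Under the GP model, with smooth and strongly convex local costs and a sufficiently slow geometric threshold, STEP-GP queries each agent only $O(\log\log(1/\varepsilon))$ times. For Matérn smoothness $2<\nu\le3$, its leading constant is the best that any protocol can guarantee for all convex shared costs. Under the assumptions of Theorems 2 and 3, the doubly logarithmic count persists for nonsmooth costs and for quantized replies.
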